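\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{note}{Note}

\newcommand{\Q}{$\mathcal{Q}^{\mathrm{uqe}}_{0}$}
\newcommand{\qt}[1]{\ulcorner #1\urcorner}
\newcommand{\ev}[1]{\llbracket #1\rrbracket}
\newcommand{\pr}[1]{\langle #1\rangle}
\newcommand{\mn}[1]{\text{\normalfont\sffamily #1}}
\newcommand{\ind}{\imath}
\newcommand{\eps}{\epsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\U}{\mathfrak{U}}
\newcommand{\tr}{\mn{T}}
\newcommand{\fa}{\mn{F}}
\newcommand{\isdef}{{\downarrow}}
\newcommand{\Ren}{\mathrm{Ren}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }
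\renewcommand{\phi}{\varphi}

\title{\textbf{The Limits of Disquotation and Universal Closure in Simple
Type Theory with Quotation and Evaluation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farmer's logic {\Q} adds undefinedness, quotation, and evaluation to Church's
type theory. Its results on disquotation and universal closures are restricted
to evaluation-free expressions. We show how far these restrictions can be
relaxed, assuming finitely many nonlogical constants and general models in
which syntax is interpreted as intended. First, there is a predicate
$\mn{val}$, containing one evaluation, such that for \emph{every} formula $A$
the formulas $\mn{val}\,\qt{A}$ and $A$ are valid in the same models. Second,
formulas define exactly those classes of standard models that are $\Pi^1_1$
over the union of all the types. Unrestricted evaluation with a least fixed
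point semantics defines the same classes. Third, for a recursively enumerable
set $S$ of types, all formulas that depend only on variables with types in $S$
have universal closures if and only if the types in $S$ have bounded height.
One formula even separates two standard models that satisfy the same
sentences. We do not impose Farmer's axioms for his three substitution
constants, because we show that his full list of specifying axioms has no
general model.

\bigskip\noindent
\textbf{Keywords:} Church's type theory, quotation, evaluation, truth
predicates, universal closure, inductive definability.
\end{abstract}

\section{Introduction}

A logic that can quote and evaluate its own expressions can state facts that
otherwise belong to its metatheory. Farmer's {\Q}~\cite{Farmer14} is such a
logic. It extends Andrews' formulation of simple type theory~\cite{Andrews02}
with undefined expressions, a type $\eps$ of syntactic values, quotations
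$\qt{A}$, and evaluations $\ev{A}_\alpha$. Farmer identifies two problems for
the design, and each leads to a restriction in his results.

\begin{enumerate}
\item \emph{Evaluation Problem.} To block the liar paradox, evaluation fails on
expressions that are not evaluation-free. The Disquotation
Theorem~\cite[\S10.2]{Farmer14} accordingly covers only evaluation-free
expressions. The successor logic $\mathrm{CTT}_{\mathrm{qe}}$ and its
implementation~\cite{Farmer18,CFL18} keep this restriction.

\item \emph{Variable Problem.} An evaluation can read variables that do not
occur in it, and a formula can depend on infinitely many
variables~\cite[\S6.4]{Farmer14}. Universal closures are therefore given only
for evaluation-free formulas~\cite[\S7.2]{Farmer14}, and the hypotheses of a
proof must be sentences~\cite[\S8.3]{Farmer14}.
\end{enumerate}

Our aim is to find out how much of these restrictions is necessary. The answer
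comes from playing the second problem against the first. An assignment gives
values to variables of all types at once, so it is an object that belongs to no
type. Evaluation lets a formula inspect this whole object, and validity
quantifies over it.

We assume that there are finitely many nonlogical constants, and we work with
\emph{proper} models, the general models that interpret syntax as intended. We
prove three results.

\begin{enumerate}
\item Disquotation extends to all formulas at the level of validity in a model.
There is a predicate $\mn{val}$ with one evaluation such that
$\M\models\mn{val}\,\qt{A}$ iff $\M\models A$, even when $A$ contains
evaluations or $\mn{val}$ itself. No evaluation-free predicate does this
(Theorem~\ref{thm:val}).

\item On standard models, formulas define exactly the classes that are
$\Pi^1_1$ over the union of all the types. If evaluation is allowed to run on
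arbitrary expressions, at the risk of diverging, no further class becomes
definable (Theorem~\ref{thm:power}).

\item Universal closures exist for all formulas that depend only on variables
of bounded height, where height counts iterated power sets. This fails for
every recursively enumerable set of types of unbounded height
(Theorem~\ref{thm:closure}). In general, even an infinite set of sentences
cannot replace an open formula (Theorem~\ref{thm:two}).
\end{enumerate}

These results are semantic. We claim nothing about derivability in Farmer's
proof system. The metatheory is ZFC.

Section~\ref{sec:logic} recalls the logic and explains the choice of models.
Sections~\ref{sec:def} and~\ref{sec:sys} build a translation between single
formulas and infinite sets of evaluation-free formulas.
Sections~\ref{sec:val}--\ref{sec:closure} prove the three results, and
section~\ref{sec:conc} discusses related and future work.

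\section{Syntax and Semantics}\label{sec:logic}

\subsection{Wffs}

The \emph{types} are generated from the base types $\ind$ (individuals), $o$
(truth values), and $\eps$ (syntactic values) by forming $(\alpha\beta)$, the
type of functions from $\beta$ to $\alpha$, and $\pr{\alpha\beta}$, the type of
pairs. Function types associate to the left. There are denumerably many
variables of each type. The constants consist of four infinite families,
\[
\mn{Q}_{o\alpha\alpha},\qquad \iota_{\alpha(o\alpha)}\ (\alpha\ne o),\qquad
\mn{pair}_{\pr{\alpha\beta}\beta\alpha},\qquad \mn{wff}^{\alpha}_{o\eps},
\]
and finitely many \emph{basic} constants. The latter are the predicates
$\mn{var}$, $\mn{con}$, $\mn{eval-free}$, the \emph{constructors} $\mn{app}$,
$\mn{abs}$, $\mn{cond}$, $\mn{quot}$, $\mn{eval}$, the \emph{substitution
constants} $\mn{not-free-in}$, $\mn{cleanse}$, $\mn{sub}$, and the nonlogical
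constants.

\emph{Wffs} are built from variables and constants by application, abstraction,
conditionals $[\mn{if}\,A\,B\,C]$, quotations $\qt{A}$ of type $\eps$, and
evaluations $\ev{A}_\alpha$ of type $\alpha$, where $A$ has type $\eps$ in the
last case. (Officially the subscript of an evaluation is a dummy variable of
type $\alpha$.) Any wff may be quoted. Let $\W$ be the set of wffs. A
\emph{formula} is a wff of type $o$. A wff is \emph{evaluation-free} if it has
no evaluation outside quotations. For such wffs, ``free'' and ``closed'' have
their usual meanings, with quotations counted as constants.

We use the abbreviations of~\cite[\S4]{Farmer14}. The truth values $T_o,F_o$
and the connectives are closed evaluation-free wffs, and $T_o$ is built from
constants $\mn{Q}$ alone. The formula $\forall x\,A$ is
$[\lambda y\,T_o]=[\lambda x\,A]$, so $x$ is the only variable it binds over
$A$. The formula $A\isdef$ says that $A$ is defined, $\mathrm{I}x\,A$ is a
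definite description, and $\bot_\alpha$ is a closed evaluation-free wff that is
undefined (false if $\alpha=o$).

\subsection{Proper Models}

A \emph{general model} $\M$ has nonempty domains $\D_\alpha$, where
$\D_o=\{\tr,\fa\}$, $\D_{\pr{\alpha\beta}}=\D_\alpha\times\D_\beta$, and
$\D_{\alpha\beta}$ is a set of partial functions from $\D_\beta$ to
$\D_\alpha$, all total if $\alpha=o$. We identify a wff with the syntactic
value that represents it, so $\W\subseteq\D_\eps$. The constants $\mn{Q}$,
$\iota$, and $\mn{pair}$ denote identity, definite description, and pairing.

Each assignment $\phi$ determines a partial valuation $\V_\phi$. An application
that has an undefined part, or whose argument lies outside the domain of the
function, behaves as $\bot$. An abstraction denotes the usual function, which
is required to lie in the model. A conditional behaves as the branch that its
test selects, and $\V_\phi(\qt{A})=A$. Finally,
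\[
\V_\phi(\ev{A}_\alpha)\simeq
\begin{cases}
\V_\phi(C) & \text{if $\V_\phi(A)$ is an evaluation-free wff $C$ of type $\alpha$,}\\
\V_\phi(\bot_\alpha) & \text{otherwise.}
\end{cases}
\]
Here $\simeq$ means equal or both undefined. These clauses determine $\V$ by
induction on \emph{complexity}, which compares first the number of evaluations
outside quotations and then length. A formula $A$ is \emph{valid in $\M$},
written $\M\models A$, if $\V_\phi(A)=\tr$ for all $\phi$.

Call $\M$ \emph{proper} if $\D_\eps=\W$ and $\mn{var}$, $\mn{con}$,
$\mn{eval-free}$, the $\mn{wff}^\alpha$, and the constructors have their
intended meanings. Thus $\mn{wff}^\alpha$ holds of the wffs of type $\alpha$,
and a constructor is defined exactly when its result is a wff. The substitution
constants may be interpreted arbitrarily. A \emph{standard model} will mean a
proper model in which every function domain is as large as possible. A
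\emph{sentence} is a formula whose value in each proper model is independent of
the assignment.

\subsection{Example: A Liar for \textsf{not-free-in}}

Farmer works with \emph{normal} general models, those that satisfy his
Specifications 1--9~\cite[\S6.1]{Farmer14}. Theorems about these models would be
vacuous, for the following reason. Nothing later depends on this proposition.

\begin{prop}\label{prop:normal}
No general model satisfies Specifications 1--7 of~\cite{Farmer14}.
\end{prop}

\begin{proof}
Suppose that one does. Let $D$ be $G\,\qt{G}$, where $G$ is
\[
\lambda x_\eps\,[\mn{if}\;[\mn{not-free-in}\,\qt{y_o}\,
[\mn{eval}\,[\mn{app}\,x_\eps\,[\mn{quot}\,x_\eps]]\,\qt{x_o}]]\;\qt{y_o}\;\qt{z_o}],
\]
and let $N$ be $\mn{not-free-in}\,\qt{y_o}\,\qt{\ev{D}_o}$. By Specification 1,
$\mn{app}\,\qt{G}\,[\mn{quot}\,\qt{G}]=\qt{D}$ and so
$D=[\mn{if}\,N\,\qt{y_o}\,\qt{z_o}]$.

Specification 7.9 makes $N$ equivalent to a conjunction of four statements: $D$
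is syntactically closed, $D$ is an evaluation-free wff of type $\eps$, the
value of $D$ is an evaluation-free formula, and
$\mn{not-free-in}\,\qt{y_o}\,D$. The first three follow from Specifications
1--3, 5, 6, and 7.2--7.8. By Specifications 7.1 and 7.2, the fourth is
equivalent to $\neg N$. This is a contradiction.
\end{proof}

\begin{note}[Normal Models]
The construction of normal models in~\cite[\S6.2]{Farmer14} defines
$\mn{not-free-in}$ by recursion on complexity. The step for $\ev{D}_o$ uses the
value of $D$, and $D$ may contain the constant being defined. The recursion is
therefore circular.
\end{note}

\section{Definability}\label{sec:def}

\subsection{Functions on Syntax}

\begin{lem}[Fullness]\label{lem:full}
In a proper model, every total function $f\colon\W\to\D_\beta$ belongs to
$\D_{\beta\eps}$.
\end{lem}

\begin{proof}
Let $Y_\gamma\subseteq\W$ be the set of variables of type $\gamma$ other than
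$x_\eps$. The function $\V_\phi(\lambda x_\eps\ev{x_\eps}_\gamma)$ agrees with
$\phi$ on $Y_\gamma$. Hence every function $Y_\gamma\to\D_\gamma$ extends to a
member of $\D_{\gamma\eps}$. Choose bijections $a\colon Y_\eps\to\W$ and
$j\colon\W\to Y_\beta$, and members $u_1,u_2,u_3$ of the model that extend $a$,
$j\circ a$, and $f\circ j^{-1}$. With these parameters, $f$ is the value of
\[
\lambda z_\eps\,[u_3\,[u_2\,[\mathrm{I}y\,[\mn{var}\,y\wedge\mn{wff}^\eps y
\wedge y\ne\qt{x_\eps}\wedge u_1y=z_\eps]]]].\qedhere
\]
\end{proof}

By currying, a proper model contains all finitary relations on $\W$.
Second-order quantification over $\W$ thus has its standard meaning.

\subsection{Enumerations}

The logic has no constant that enumerates the variables or the constants
$\mn{wff}^\alpha$. We will therefore specify a G\"odel numbering only up to a
permutation of these symbols.

A \emph{symmetry} consists of a type-preserving permutation of the variables
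and a permutation of the constants $\mn{wff}^\alpha$. It acts on all
occurrences of these symbols in a wff, including those inside quotations. A
\emph{renaming} is a symmetry that fixes every $\mn{wff}^\alpha$. Let
\[
\Theta=\{\mn{wff}^\alpha\,\qt{x_\alpha} : \alpha\text{ is a type}\}.
\]
A symmetry $\pi$ is a renaming iff all members of $\pi(\Theta)$ are true.

The six variables $x_\eps$, $y_\eps$, $g_{\eps\eps}$, $h_{\eps\eps}$, $x_o$,
$x_\ind$ are \emph{reserved}. From now on $X$ is a finite set of variables that
contains them, and $\Sym(X)$ and $\Ren(X)$ are the sets of symmetries and
renamings that fix $X$ pointwise.

Fix a computable bijection $n\mapsto W_n$ from $\mathbb{N}$ to $\W$. Put
$\nu_0=T_o$ and $\nu_{n+1}=\qt{\nu_n}$, and write $\overline{n}$ for the wff
$\qt{\nu_n}$, which denotes $\nu_n$. Every symmetry fixes these wffs. A
function $g\in\D_{\eps\eps}$ \emph{codes} $\pi$ if $g(\nu_n)=\pi(W_n)$ for all
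$n$. Every symmetry has a code by Lemma~\ref{lem:full}. We abbreviate
``recursively enumerable'' to ``r.e.''

\begin{lem}[Enumeration]\label{lem:enum}
Given $X$ and an r.e.\ relation $R\subseteq\W^k$, there are closed
evaluation-free predicates $\mn{num}$ and $\mn{def}_R$ such that, in every
proper model:
\begin{enumerate}
\item $\mn{num}\,g$ holds iff $g$ codes some $\pi\in\Sym(X)$.
\item $\mn{def}_R\,g\,y_1\cdots y_k$ holds iff $g$ codes some $\pi\in\Sym(X)$
and $(y_1,\dots,y_k)\in\pi(R)$.
\end{enumerate}
\end{lem}

\begin{proof}
The set of the $\nu_n$, with $\mn{quot}$ as successor, is a second-order
definable copy of $\mathbb{N}$. Every r.e.\ relation on it is therefore defined
by a closed evaluation-free predicate. So part 2 follows from part 1.

Under the numbering, $\mn{var}$, $\mn{con}$, and the graphs of the constructors
correspond to computable relations. Hence we can let $\mn{num}\,g$ say that
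$\pi\colon W_n\mapsto g(\nu_n)$ is a permutation of $\W$, that $\pi$ and its
inverse preserve these seven relations, and that $\pi$ fixes the basic
constants and the members of $X$. Every member of $\Sym(X)$ has these
properties. We prove the converse.

Wffs $B$ and $C$ have the same type iff $[\mn{if}\,x_o\,B\,C]$ is a wff. So
$\pi$ induces a permutation $\pi'$ of the types, and $\pi'$ fixes the base
types. Since $\pi$ commutes with $\mn{abs}$, we have
$\pi'(\alpha\beta)=(\pi'\alpha\,\pi'\beta)$. Consequently $\pi'$ permutes the
pair types.

We show by induction on length that $\pi'$ fixes every type. Only the case of a
pair type needs an argument. Let $\gamma=\pi'\pr{\alpha\beta}$. Then
$\pi(\mn{pair}_{\pr{\alpha\beta}\beta\alpha})$ is a nonbasic constant of type
$\gamma\beta\alpha$. As $\gamma$ is a pair type, this constant belongs to the
family $\iota$ or the family $\mn{pair}$. In the first case
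$\alpha=o(\gamma\beta)$, so $\gamma$ is shorter than $\pr{\alpha\beta}$ and
$\pi'\gamma=\gamma$, which contradicts injectivity. In the second case
$\gamma=\pr{\alpha\beta}$, as required.

Each constant in the families $\mn{Q}$, $\iota$, $\mn{pair}$ is the only
nonbasic constant of its type, so $\pi$ fixes it. Since $\pi$ commutes with the
constructors, $\pi\in\Sym(X)$.
\end{proof}

\section{Systems of Formulas}\label{sec:sys}

A \emph{system} is an r.e.\ set of evaluation-free formulas in which no
reserved variable is free. It may have infinitely many free variables. A model
\emph{realizes} a set of formulas if one assignment satisfies them all, and it
\emph{omits} the set otherwise.

A \emph{change of variables} applies a type-preserving injection $\rho$ of the
variables to all occurrences \emph{outside} quotations. If it turns an
evaluation-free $C$ into $C'$, then $\V_\psi(C')\simeq\V_{\psi\circ\rho}(C)$.
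Hence a change of variables in a system $\Gamma$ does not affect whether
$\Gamma$, or any $\pi(\Gamma)$, is realized.

\subsection{Expansion}

Fix a computable type-preserving injection $\rho$ of the variables. Choose it
so that its range is decidable, contains no reserved variable, and misses
infinitely many variables of each type.

\begin{lem}[Expansion]\label{lem:exp}
From a formula $A$ one can effectively find a system $\Gamma_A$, with only
finitely many free variables outside the range of $\rho$, that has the
following property. For every proper model $\M$, renaming $\pi$, and assignment
$\phi$, we have $\V_\phi(\pi A)=\fa$ iff $\pi(\Gamma_A)$ is satisfied by some
$\psi$ with $\psi(\pi\rho v)=\phi(\pi v)$ for all variables $v$. In particular,
\[
\M\models\pi A\quad\text{iff}\quad\M\text{ omits }\pi(\Gamma_A).
\]
\end{lem}

\begin{proof}
Let $\vec v=v_1,\dots,v_k$, with $k\ge1$, be distinct variables that include
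all those bound in $A$ outside quotations. Let their types be
$\alpha_1,\dots,\alpha_k$. For each type $\alpha$ of an evaluation in $A$
outside quotations, choose an unreserved variable $e^\alpha$ of type
$\alpha\alpha_k\cdots\alpha_1\eps$ outside the range of $\rho$.

Let $D\mapsto D^*$ apply $\rho$ outside quotations and also eliminate
evaluations there by the rule
\[
(\ev{B}_\alpha)^*=e^\alpha\,B^*\,(\rho v_1)\cdots(\rho v_k).
\]
Let $C^\alpha$ be $C$ if $C$ is evaluation-free of type $\alpha$, and
$\bot_\alpha$ otherwise. The system $\Gamma_A$ consists of $\neg A^*$ and the
equations
\begin{equation}\label{eq:e}
e^\alpha\,\qt{C}=[\lambda v_1\cdots\lambda v_k\,C^\alpha]^*
\qquad\text{for all $e^\alpha$ and all $C\in\W$.}
\end{equation}

First let $\pi$ be the identity, and suppose $\psi\circ\rho=\phi$. Then $\psi$
satisfies~\eqref{eq:e} iff each $\psi(e^\alpha)$ is the total function
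$C\mapsto\V_\phi(\lambda v_1\cdots\lambda v_k\,C^\alpha)$. By
Lemma~\ref{lem:full}, such a $\psi$ exists. For any such $\psi$, any subwff $D$
of $A$ outside quotations, and all values $\vec d$,
\[
\V_{\psi[\rho\vec v\mapsto\vec d]}(D^*)\simeq\V_{\phi[\vec v\mapsto\vec d]}(D).
\]
This follows by induction on $D$. An abstraction merely varies one of the
$d_j$. Suppose $D$ is $\ev{B}_\alpha$. If $B$ has the value $C$, both sides are
$\V_{\phi[\vec v\mapsto\vec d]}(C^\alpha)$. If $B$ is undefined, both sides
behave as $\bot_\alpha$. The other cases are immediate. Thus
$\V_\psi(A^*)=\V_\phi(A)$, which proves the claim for the identity.

For general $\pi$, the set $\pi(\Gamma_A)$ results from applying the same
construction to $\pi A$ with $\pi\rho\pi^{-1}$, $\pi\vec v$, and
$\pi e^\alpha$, up to the names of bound variables in $\neg$ and $\bot_\alpha$.
The argument did not use the computability of $\rho$, so it applies again.
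\end{proof}

We put $\Gamma_A=\emptyset$ when the wff $A$ is not a formula.

\subsection{Compression}

\begin{lem}[Compression]\label{lem:comp}
Given $X$ and a uniformly r.e.\ family $(\Delta_A)_{A\in\W}$ of systems, there
is a wff $P$ of type $o\eps$ with exactly one evaluation such that, in every
proper model and for all $\phi$ and $A$,
\[
\V_\phi(P\,\qt{A})=\fa\quad\text{iff}\quad
\phi\text{ satisfies }\pi(\Delta_{\pi^{-1}A})\text{ for some }\pi\in\Ren(X).
\]
\end{lem}

\begin{proof}
Let $R=\{(A,C):C\in\Delta_A\cup\Theta\}$, and let $P$ be
\[
\lambda x_\eps\,\forall g_{\eps\eps}\,[\mn{num}\,g\supset
\exists y_\eps\,[\mn{def}_R\,g\,x\,y\wedge\neg\ev{y}_o]].
\]
Suppose $x$ has the value $A$ and $g$ codes $\pi\in\Sym(X)$. Then
$\mn{def}_R\,g\,x\,y$ says that $y\in\pi(\Delta_{\pi^{-1}A}\cup\Theta)$. Such a
$y$ is an evaluation-free formula with no free reserved variable. The only
variables bound over the evaluation are $x$, $g$, and $y$, which are reserved.
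So $\ev{y}_o$ gives the value of that formula under $\phi$.

Hence $P\,\qt{A}$ is false iff $\phi$ satisfies
$\pi(\Delta_{\pi^{-1}A}\cup\Theta)$ for some $\pi\in\Sym(X)$. The part
$\pi(\Theta)$ holds iff $\pi$ is a renaming.
\end{proof}

Taking a constant family and $A=T_o$ gives the following special case.

\begin{cor}\label{cor:omit}
For each $X$ and system $\Gamma$ there is a formula $\mn{omit}_X(\Gamma)$ with
one evaluation that, in every proper model, is false under $\phi$ iff $\phi$
satisfies $\pi(\Gamma)$ for some $\pi\in\Ren(X)$.
\end{cor}

\section{Disquotation}\label{sec:val}

\begin{thm}[Disquotation for All Formulas]\label{thm:val}
There is a wff $\mn{val}$ of type $o\eps$ with exactly one evaluation such
that, for every proper model $\M$ and every formula $A$,
\[
\M\models\mn{val}\,\qt{A}\quad\text{iff}\quad\M\models A.
\]
No evaluation-free wff has this property in any proper model.
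\end{thm}

\begin{proof}
Let $\mn{val}$ be the wff that Lemma~\ref{lem:comp} gives for the family
$(\Gamma_A)$. Then $\M\models\mn{val}\,\qt{A}$ iff $\M$ omits
$\pi(\Gamma_{\pi^{-1}A})$ for all $\pi\in\Ren(X)$. By Lemma~\ref{lem:exp}, each
of these conditions is equivalent to $\M\models\pi\pi^{-1}A$, that is, to
$\M\models A$.

Suppose an evaluation-free $P$ with free variables $\vec z$ has the property in
$\M$. For a new variable $u_\eps$, let $G$ be
$\lambda u\,\neg\forall\vec z\,[P\,[\mn{app}\,u\,[\mn{quot}\,u]]]$, and let $L$
be $G\,\qt{G}$. Then $L$ is closed, and $\M\models L$ iff
$\M\not\models P\,\qt{L}$. This is a contradiction.
\end{proof}

\begin{note}[The Liar]
The same diagonal construction, using $x_\eps$ for $u$ and no quantifiers,
gives a formula $L$ for which $L\equiv\neg\mn{val}\,\qt{L}$ is valid. So
Theorem~\ref{thm:val} cannot be strengthened to the validity of
$\mn{val}\,\qt{A}\equiv A$. There is no paradox: the theorem implies that, in
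every proper model, $L$ is true under some assignments and false under others.
\end{note}

\section{Expressive Power}\label{sec:power}

All models in this section are standard. A class of standard models is
\emph{definable} if it consists of those in which some fixed formula is valid.

\subsection{Unrestricted Evaluation}

We now let evaluation run on every wff. An \emph{outcome} of a wff is either a
value of its type or the symbol $\uparrow$, which stands for ``undefined''. The
relation ``$D$ has the outcome $a$ under $\phi$'' is the least one closed under
these rules.
\begin{enumerate}
\item Variables, constants, and quotations have their usual values as outcomes.
\item If both parts of an application have outcomes, the application has the
outcome that the usual semantics computes from them.
\item If $B$ has an outcome under $\phi[v\mapsto d]$ for every $d$, then
$\lambda v\,B$ has as its outcome the function that these outcomes define.
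\item If the test of a conditional has an outcome and the selected branch has
the outcome $a$, then the conditional has the outcome $a$.
\item If the outcome of $B$ is \emph{any} wff $C$ of type $\alpha$, and $C$ has
the outcome $a$, then $\ev{B}_\alpha$ has the outcome $a$. If $B$ has an
outcome that is not a wff of type $\alpha$, then $\ev{B}_\alpha$ has the
outcome $\uparrow$ (or $\fa$ if $\alpha=o$).
\end{enumerate}
By induction on derivations, outcomes are unique. An evaluation-free wff always
has the outcome given by $\V$. A wff without an outcome \emph{diverges}. A
quantified formula has an outcome iff all its instances do, and the outcome is
then the expected one.

\begin{lem}[Comparison]\label{lem:compare}
Let $\K$ and $\LL$ be disjoint definable classes. There is a formula $G$ that,
in every standard model $\M$ and under every assignment, has the outcome $\tr$
if $\M\in\K$, has the outcome $\fa$ if $\M\in\LL$, and diverges otherwise.
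\end{lem}

\begin{proof}
Let $A$ and $B$ define $\K$ and $\LL$, and let $X$ contain all variables that
occur anywhere in $A$ or $B$. After changes of variables, we may assume that no
variable is free in both $\Gamma_A$ and $\Gamma_B$. For each $\pi\in\Ren(X)$,
Lemma~\ref{lem:exp} shows that $\M$ omits $\pi(\Gamma_A)$ iff $\M\in\K$, and
omits $\pi(\Gamma_B)$ iff $\M\in\LL$.

Enumerate the two systems computably as $C_0,C_1,\dots$ and $D_0,D_1,\dots$.
Let $\vec u_n$ list the variables free in $C_n$ but in no earlier $C_m$, and
define $\vec w_n$ likewise from the $D_n$. Let $H_n$ be
\[
\forall\vec u_n\,[\mn{if}\;C_n\;
[\exists\vec w_n\,[\mn{if}\;D_n\;\ev{h_{\eps\eps}\,\overline{n+1}}_o\;F_o]]\;T_o].
\]

\step{Step 1}
Fix $\pi\in\Ren(X)$ and an assignment $\phi$ such that
$\phi(h)(\nu_n)=\pi H_n$ for all $n$. We show that $\pi H_0$ behaves under
$\phi$ as $G$ is required to behave.

A \emph{position of length $n$} is a choice of values for the variables
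$\pi\vec u_m,\pi\vec w_m$ with $m<n$ that satisfies $\pi C_m$ and $\pi D_m$ for
all $m<n$. We also regard it as the corresponding modification of $\phi$.
Positions form a tree under extension. By the rules, $\pi H_n$ has an outcome
at a position of length $n$ iff $\pi H_{n+1}$ has one at every immediate
extension, and the latter outcomes must be derived first. So $\pi H_0$ has an
outcome iff the tree is well-founded. An infinite branch exists iff both
$\pi(\Gamma_A)$ and $\pi(\Gamma_B)$ are realized. Hence $\pi H_0$ has an
outcome iff $\M\in\K\cup\LL$.

Suppose $\M\in\K$. Then $\M\notin\LL$, so some $\chi$ satisfies
$\pi(\Gamma_B)$. By induction on the well-founded tree, the outcome is $\tr$ at
every position whose values for the $\pi\vec w_m$ come from $\chi$, since
$\chi$ always supplies the next existential witnesses. Dually, suppose
$\M\in\LL$ and let $\chi$ satisfy $\pi(\Gamma_A)$. Then the outcome is $\fa$ at
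every position whose values for the $\pi\vec u_m$ come from $\chi$. Both
statements apply to the root.

\step{Step 2}
Let $R=\{(\nu_n,H_n):n\in\mathbb{N}\}$, and let $E$ be
\[
\mn{num}\,g\wedge\forall x\forall y\,[\mn{def}_R\,g\,x\,y\supset h\,x=y]
\wedge\forall y\,[\mn{if}\;[\mn{def}_\Theta\,g\,y]\;\ev{y}_o\;T_o].
\]
The formula $E$ always has an outcome, because it evaluates only
evaluation-free formulas. The outcome is $\tr$ iff $g$ codes some
$\pi\in\Ren(X)$ and $h(\nu_n)=\pi H_n$ for all $n$. Such $g$ and $h$ exist. By
Step 1 we can take $G$ to be
$\forall g\forall h\,[\mn{if}\;E\;\ev{h\,\overline{0}}_o\;T_o]$.
\end{proof}

\subsection{The Union of the Types}

Let $\U(\M)$ be the first-order structure whose universe is the disjoint union
of all the $\D_\alpha$. It has names for $\tr$ and for each member of $\W$, and
four relations:
\begin{itemize}
\item $\mathrm{Ty}(a,t)$: $t\in\W$, and $a\in\D_\alpha$ for the type $\alpha$
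of the wff $t$.
\item $\mathrm{Ap}(f,a,b)$: $f$ is a function and $f(a)=b$.
\item $\mathrm{Pr}(p,a,b)$: $p=\pr{a,b}$.
\item $\mathrm{Den}(c,a)$: $c\in\W$ is a constant and denotes $a$.
\end{itemize}
A first-order quantifier in $\U(\M)$ already ranges over all types at once. A
$\Pi^1_1$ sentence begins, in addition, with universal quantifiers over
relations and functions on the whole union.

\begin{thm}[Expressive Power]\label{thm:power}
The following are equivalent for a class $\K$ of standard models.
\begin{enumerate}
\item $\K$ is definable.
\item $\K$ is definable by a formula with exactly one evaluation.
\item There is a formula $A$ such that $\M\in\K$ iff, with unrestricted
evaluation, $A$ has the outcome $\tr$ in $\M$ under every assignment.
\item There is a $\Pi^1_1$ sentence that is true in $\U(\M)$ iff $\M\in\K$.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly 2 implies 1. Lemma~\ref{lem:compare} with $\LL=\emptyset$ shows that 1
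implies 3.

\step{3 implies 4}
A \emph{stack} is either $\tr$ or an element $\pr{\pr{v,d},s}$ of $\U(\M)$ in
which $v\in\W$ is a variable, $\mathrm{Ty}(d,v)$ holds, and $s$ is a stack.
Given $\phi$, put $\phi_{\tr}=\phi$ and
$\phi_{\pr{\pr{v,d},s}}=\phi_s[v\mapsto d]$. Consider three relations:
\begin{itemize}
\item $\mathrm{Look}(s,v,d)$: $\phi_s(v)=d$.
\item $\mathrm{Out}(s,D,a)$: $D$ has the value $a$ as its outcome under
$\phi_s$.
\item $\mathrm{Und}(s,D)$: $D$ has the outcome $\uparrow$ under $\phi_s$.
\end{itemize}
The operations on syntax are available in $\U(\M)$ through $\mathrm{Den}$ and
$\mathrm{Ap}$. So the recursion for $\phi_s$ and rules 1--5 can be written as
finitely many first-order implications, with $\phi$ as a function symbol, whose
premises contain the three relations only positively.

For example, rule 3 derives $\mathrm{Out}(s,D,f)$ from the following premise.
The wff $D$ is $\lambda v\,B$, and $\mathrm{Ty}(f,D)$ holds, and for each $d$
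with $\mathrm{Ty}(d,v)$ the element $s'=\pr{\pr{v,d},s}$ satisfies
\[
\exists b\,(\mathrm{Ap}(f,d,b)\wedge\mathrm{Out}(s',B,b))\ \vee\
(\neg\exists b\,\mathrm{Ap}(f,d,b)\wedge\mathrm{Und}(s',B)).
\]

On stacks, the three relations are the least ones closed under these
implications. Hence $\M\in\K$ iff $\mathrm{Out}(\tr,A,\tr)$ holds for every
function $\phi$ that maps each variable to an element of its type and for all
three relations closed under the implications. This is a $\Pi^1_1$ statement.

\step{4 implies 2}
Negate the given sentence, replace relation variables by characteristic
functions, Skolemize, and unnest terms. The complement of $\K$ is then defined
by a sentence $\exists\vec f\,\forall\vec u\,\theta$ with $\theta$
quantifier-free. Each atom of $\theta$ is an equation between variables or
names, an equation $f(u_1,\dots,u_k)=w$ with variable arguments and variable
$w$, or one of the four relations applied to variables.

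We cut each $f$ into typed pieces. For all types
$\vec\alpha=\alpha_1,\dots,\alpha_k$ and $\beta$, take a variable
$t^{f,\vec\alpha}$ of type $\eps\alpha_k\cdots\alpha_1$ and a variable
$f^{\vec\alpha,\beta}$ of type $\beta\alpha_k\cdots\alpha_1$. The first will
give a wff whose type is the type of the value of $f$, and the second will give
the value. Also take a variable $j^\beta$ of type $o\beta\eps$ for each
$\beta$. All these variables are distinct, unreserved, and different from the
bound variables used below. Let $\Gamma$ be the following system.
\begin{enumerate}
\item[(a)] The formulas
$\forall\vec z\,[[t^{f,\vec\alpha}\vec z\,]\isdef\wedge
[f^{\vec\alpha,\beta}\vec z\,]\isdef]$.
\item[(b)] The formulas
$\forall u\forall w\,[j^\beta u\,w\supset[\mn{con}\,u\wedge\mn{wff}^\beta u]]$
and, for each constant $c$ of type $\beta$,
$\forall w\,[j^\beta\qt{c}\,w\equiv[w=c]]$.
\item[(c)] For each way of giving types to $\vec u$, the formula
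$\forall\vec u\,\theta'$, where $\theta'$ comes from $\theta$ by the
replacements
\begin{align*}
f(u_1,\dots,u_k)=w_\beta&\ \mapsto\
 \mn{wff}^\beta[t^{f,\vec\alpha}u_1\cdots u_k]\wedge
 f^{\vec\alpha,\beta}u_1\cdots u_k=w,\\
\mathrm{Ty}(u_\alpha,w_\eps)&\ \mapsto\ \mn{wff}^\alpha w,\\
\mathrm{Ap}(u,v,w)&\ \mapsto\ u\,v=w,\\
\mathrm{Pr}(u,v,w)&\ \mapsto\ u=\mn{pair}\,v\,w,\\
\mathrm{Den}(u_\eps,w_\beta)&\ \mapsto\ j^\beta u\,w.
\end{align*}
Here $\vec\alpha$ lists the types of $u_1,\dots,u_k$. Other equations are kept,
with names replaced by $T_o$ or by quotations. An atom whose types do not fit
is replaced by $F_o$.
\end{enumerate}

An assignment that satisfies (a) determines functions on $\U(\M)$: for $\vec a$
of types $\vec\alpha$, put $f(\vec a)=f^{\vec\alpha,\beta}(\vec a)$, where
$\beta$ is the type of the wff $t^{f,\vec\alpha}(\vec a)$. Since $\M$ is
standard, every tuple of functions arises in this way. Part (b) says that the
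$j^\beta$ are the typed pieces of $\mathrm{Den}$, and (c) then says
$\forall\vec u\,\theta$. So $\M$ omits $\Gamma$ iff $\M\in\K$.

Only finitely many variables occur inside quotations in $\Gamma$. Let $X$
contain them. Each $\pi\in\Ren(X)$ then acts on $\Gamma$ as a change of
variables, and so $\mn{omit}_X(\Gamma)$ defines $\K$.
\end{proof}

\section{Universal Closures}\label{sec:closure}

A \emph{universal closure} of a formula $A$ is any sentence that is valid in
the same proper models as $A$. We say that $A$ is \emph{supported by} a set $S$
of types if, in every proper model, the value of $A$ depends only on the values
of the variables with types in $S$.

\subsection{Heights}

For $b\in\{\ind,\eps\}$, let $\mathrm{ht}_b(b)=0$, let $\mathrm{ht}_b$ be
$-\infty$ on the other two base types, and put
\[
\mathrm{ht}_b\pr{\alpha\beta}=\max(\mathrm{ht}_b\,\alpha,\mathrm{ht}_b\,\beta),\qquad
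\mathrm{ht}_b(\alpha\beta)=\max(\mathrm{ht}_b\,\alpha,\mathrm{ht}_b\,\beta+1).
\]
The \emph{height} is $\mathrm{ht}=\max(\mathrm{ht}_\ind,\mathrm{ht}_\eps)$. It
obeys the same two equations. The types of height $-\infty$ are those built
from $o$ alone.

Fix an unreserved variable $i$ of type $\ind$ outside the range of $\rho$. The
\emph{default} wffs are
\[
d_\ind=i,\quad d_o=F_o,\quad d_\eps=\overline{0},\quad
d_{\pr{\alpha\beta}}=\mn{pair}\,d_\alpha\,d_\beta,\quad
d_{\alpha\beta}=\lambda z_\beta\,d_\alpha\ \ (z_\beta\ne i).
\]
They are always defined, and we call their values \emph{default values}.

Write $\alpha\preceq\beta$ if some evaluation-free wff, with no free variable
except $i$ and no variable inside a quotation, denotes a total injection
$\D_\alpha\to\D_\beta$ in every proper model under every assignment. There is
then a wff of the same kind, a \emph{decoder}, that denotes a total surjection
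$\D_\beta\to\D_\alpha$. It returns the preimage when there is one and the
default value otherwise.

The relation $\preceq$ is reflexive and transitive. If $\alpha\preceq\alpha'$
and $\beta\preceq\beta'$, then $\pr{\alpha\beta}\preceq\pr{\alpha'\beta'}$ and
$(\alpha\beta)\preceq(\alpha'\beta')$. For the latter, transport a function
along the two injections and let it behave as $\bot_{\alpha'}$ outside the
image of $\D_\beta$. This preserves undefined values, since for reasons of
cardinality $\alpha'=o$ forces $\alpha=o$.

Put $\tau_{-1}=\eps$, $\tau_0=o\pr{\ind\eps}$, and $\tau_{n+1}=o\tau_n$ for
$n\ge0$. Put $b^{(0)}=b$ and $b^{(k+1)}=o\,b^{(k)}$.

\begin{lem}[Coding]\label{lem:code}
Let $n,k\ge0$. The wffs witnessing the following statements can be found
effectively.
\begin{enumerate}
\item If $\mathrm{ht}\,\alpha\le n$, then $\alpha\preceq\tau_n$.
\item If $\mathrm{ht}_b\,\alpha\ge k$, then $b^{(k)}\preceq\alpha$.
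\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Part 1}\ The map that sends wffs $B,C$ to the wff $[\qt{B}=\qt{C}]$
shows that $\pr{\eps\eps}\preceq\eps$. A type built from $o$ alone has a fixed
finite domain, all of whose members are denoted by closed wffs. A finite table
injects it into the numerals, so such a type is $\preceq\eps$. Rows and columns
give $\ind\preceq\tau_0$ and $\eps\preceq\tau_0$, and singletons give
$\tau_n\preceq\tau_{n+1}$.

Write $\tau_n=o\sigma_n$. We claim that, for all $n\ge0$,
\[
\pr{\sigma_n\tau_{n-1}}\preceq\sigma_n,\qquad
\pr{\tau_n\tau_n}\preceq\tau_n,\qquad
(\tau_n\tau_{n-1})\preceq\tau_n.
\]
Inductively we have $\pr{\tau_{n-1}\tau_{n-1}}\preceq\tau_{n-1}$. This gives
the first statement, because $\sigma_0=\pr{\ind\eps}$ and $\sigma_n=\tau_{n-1}$
for $n\ge1$. For the second, regard a pair of predicates on $\sigma_n$ as one
predicate on $\pr{\sigma_n o}$, and use $o\preceq\tau_{n-1}$. For the third,
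send $f$ to
\[
\{\pr{s,\pr{d,t}}: f(d)\text{ is defined and }f(d)(s)=t\},
\]
which is a predicate on $\pr{\sigma_n\pr{\tau_{n-1}o}}\preceq\sigma_n$.

Part 1 now follows by induction on the type. In particular, if
$\mathrm{ht}(\alpha\beta)\le n$, then $\alpha\preceq\tau_n$ and
$\beta\preceq\tau_{n-1}$, so
$(\alpha\beta)\preceq(\tau_n\tau_{n-1})\preceq\tau_n$.

\step{Part 2}
Default values give $\alpha\preceq\pr{\alpha\beta}$ and
$\beta\preceq\pr{\alpha\beta}$. Constant functions give
$\alpha\preceq(\alpha\beta)$, and singletons give $\beta\preceq(o\beta)$. Also
$(o\beta)\preceq(\alpha\beta)$: when $\alpha\ne o$, send a set to the function
that has the default value on it and is undefined elsewhere. The statement
follows from these facts by induction on the type.
\end{proof}

\subsection{The Closure Dichotomy}

The counterexamples will use the following models. Fix an interpretation of the
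substitution constants that commutes with all renamings. One choice is their
usual syntactic meaning on evaluation-free wffs, with substitution undefined in
case of capture, and false or undefined on other wffs. For a cardinal
$\kappa\ge1$, let $\M_\kappa$ be the standard model with this interpretation
and with $\kappa$ individuals. One individual is distinguished, and the
nonlogical constants have the default values that it determines.

A renaming $\pi$ acts on $\D_\eps$. With the identity on $\D_\ind$ and $\D_o$,
it induces permutations $\hat\pi$ of all the domains of $\M_\kappa$, and these
fix the value of every constant. By induction on an evaluation-free $C$,
$\V_{\hat\pi\circ\phi\circ\pi^{-1}}(\pi C)\simeq\hat\pi(\V_\phi(C))$. So
$\M_\kappa$ omits $\pi(\Gamma)$ iff it omits $\Gamma$, and hence
\begin{equation}\label{eq:inv}
\M_\kappa\models\mn{omit}_X(\Gamma)\quad\text{iff}\quad\M_\kappa\text{ omits }\Gamma.
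\end{equation}

\begin{thm}[Closure Dichotomy]\label{thm:closure}
Let $S$ be a set of types.
\begin{enumerate}
\item If the heights of the types in $S$ are bounded above, then every formula
supported by $S$ has a universal closure.
\item Suppose $S$ is r.e.\ and the heights are not bounded above. Then there is
a formula $H$, supported by $S$ and with one evaluation, such that the class of
standard models in which $H$ is not valid is not definable. In particular, $H$
has no universal closure.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Part 1}\ Let $n\ge0$ bound the heights, and let $A$ be supported by
$S$. For each $\alpha$ of height at most $n$, let $\mn{dec}_\alpha$ be the
decoder for $\alpha\preceq\tau_n$. Choose an unreserved variable $s$ of type
$\tau_n\eps$ that does not occur outside quotations in $\Gamma_A$. For a
variable $v=W_m$ of type $\alpha$, put
\[
E_v=\begin{cases}
\mn{dec}_\alpha\,[s\,\overline{m}]&\text{if }\mathrm{ht}\,\alpha\le n,\\
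d_\alpha&\text{otherwise.}
\end{cases}
\]
Obtain $\Gamma'$ from $\Gamma_A$ by substituting $E_v$ for the free occurrences
of each $\rho v$ and adding the formulas $[s\,\overline{m}]\isdef$. No capture
occurs. The system $\Gamma'$ has finitely many free variables. Let $\vec z$
list them together with $i$, and let $X$ contain $\vec z$ and all variables
that occur anywhere in $A$.

Let $\M$ be proper and $\pi\in\Ren(X)$. Then $\pi A=A$, and $\pi E_v$ differs
from $E_v$ only in bound variables. If $\M$ realizes $\pi(\Gamma')$, then it
realizes $\pi(\Gamma_A)$, and so $\M\not\models A$.

Conversely, suppose $\V_\phi(A)=\fa$, and choose a value for the parameter $i$.
Since $A$ is supported by $S$, we may assume that $\phi$ gives the resulting
default values to all variables of height greater than $n$. Take the assignment
$\psi$ that Lemma~\ref{lem:exp} provides. Modify it so that $i$ has the chosen
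value and $s$ is a total function for which $E_v$ has the value $\phi(\pi v)$
for every $v$. Such a function exists because decoders are onto, and it lies in
$\M$ by Lemma~\ref{lem:full}. The modified assignment satisfies $\pi(\Gamma')$.

Thus $\M\models A$ iff $\M\models\mn{omit}_X(\Gamma')$. By
Corollary~\ref{cor:omit}, the value of the latter formula depends only on
$\vec z$. So $\forall\vec z\,\mn{omit}_X(\Gamma')$ is a universal closure of
$A$.

\step{Part 2}
Choose $b\in\{\ind,\eps\}$ such that $\mathrm{ht}_b$ is unbounded on $S$. Put
$\kappa_n=n+1$ if $b=\eps$, and $\kappa_n=\aleph_n$ if $b=\ind$. In both cases
$\M_{\kappa_n}$ contains a total injection $\D_{\pr{\ind\eps}}\to\D_b$. The
usual second-order definitions effectively give closed evaluation-free formulas
$Z_n$ that hold in a standard model iff it has $\kappa_n$ individuals. Let
\[
\Gamma=\{Z_n\supset C: n\in\mathbb{N},\ C\in\Gamma_{W_n}\}.
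\]
If $W_n$ is a formula, then by Lemma~\ref{lem:exp}
\begin{equation}\label{eq:diag}
\M_{\kappa_n}\text{ omits }\Gamma\quad\text{iff}\quad\M_{\kappa_n}\models W_n.
\end{equation}

We now move the free variables of $\Gamma$ into types from $S$. Let $p$ be an
unreserved variable of type $b\pr{\ind\eps}$. Define $\preceq_p$ like
$\preceq$, except that the wff may also contain $p$ free and need only be
correct when $p$ is a total injection. Then $\tau_n\preceq_p b^{(n+1)}$. By
Lemma~\ref{lem:code} and a search through $S$, for each type $\alpha$ we can
effectively find $\alpha'\in S$ with $\alpha\preceq_p\alpha'$, together with a
decoder $\mn{dec}_\alpha$.

After a change of variables in $\Gamma$, we may assume that $i$ and $p$ do not
occur in it outside quotations, and that an infinite decidable supply of other
such unreserved variables is available at each type. Replace the free
occurrences of each variable $v$ of type $\alpha$ by $\mn{dec}_\alpha\,v'$,
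where the $v'$ are distinct variables of the types $\alpha'$ from this supply.
Add a formula saying that $p$ is a total injection, and call the resulting
system $\Gamma'$. Since decoders are total and onto, $\M_{\kappa_n}$ realizes
$\Gamma'$ iff it realizes $\Gamma$.

Let $X$ contain $i$ and $p$, and let $H$ be
$\forall i\,\forall p\,\mn{omit}_X(\Gamma')$. Renamings preserve types, so $H$
is supported by $S$. By~\eqref{eq:inv} and~\eqref{eq:diag},
$\M_{\kappa_n}\models H$ iff $\M_{\kappa_n}\models W_n$, for every formula
$W_n$. Hence no formula is valid in exactly the standard models in which $H$ is
not valid. The negation of a universal closure of $H$ would be such a formula.
\end{proof}

\subsection{Example: Two Models with the Same Sentences}

\begin{thm}\label{thm:two}
There are infinite cardinals $\lambda<\kappa$ and a formula $H$ with one
evaluation such that $\M_\lambda$ and $\M_\kappa$ satisfy the same sentences,
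$\M_\lambda\models H$, and $\M_\kappa\not\models H$. Hence no set of sentences
has the same standard models as $H$.
\end{thm}

\begin{proof}
Let $\mathrm{th}(\mu)$ be the set of formulas that are true in $\M_\mu$ when
every variable has its default value. There are at most $2^{\aleph_0}$ such
sets. So there is a least $\kappa$ such that
$\mathrm{th}(\kappa)=\mathrm{th}(\lambda)$ for some infinite $\lambda<\kappa$.
The two models satisfy the same sentences. By the minimality of $\kappa$ and
Theorem~\ref{thm:power}, it suffices to find a $\Sigma^1_1$ sentence that holds
in $\U(\M_\xi)$ iff $\mathrm{th}(\mu)=\mathrm{th}(\mu')$ for some infinite
$\mu<\mu'\le\xi$.

For a nonempty set $Y$ of individuals of $\M_\xi$, define
$\D^Y_\alpha\subseteq\D_\alpha$ as follows. Put $\D^Y_\ind=Y$, $\D^Y_o=\D_o$,
$\D^Y_\eps=\W$, and $\D^Y_{\pr{\alpha\beta}}=\D^Y_\alpha\times\D^Y_\beta$. Let
$\D^Y_{\alpha\beta}$ consist of the functions whose values on $\D^Y_\beta$,
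where defined, lie in $\D^Y_\alpha$, and which are undefined (false if
$\alpha=o$) outside $\D^Y_\beta$. These sets form a copy of the domains of
$\M_{|Y|}$. Once a member of $Y$ is distinguished, the following relations on
$\U(\M_\xi)$ are the unique solutions of first-order conditions.
\begin{enumerate}
\item The union of the $\D^Y_\alpha$, the default values of the copy, and the
set of stacks over the copy. The conditions are their recursive definitions.
Uniqueness follows by induction on types.
\item The denotations of the constants in the copy. For $\mn{Q}$, $\iota$, and
$\mn{pair}$, the family of a constant can be read from its type, and we state
its defining property within the copy. The other logical constants keep their
values, since their types do not involve $\ind$. The nonlogical constants
receive default values.
\item The relations $\mathrm{Look}$, $\mathrm{Out}$, and $\mathrm{Und}$ for the
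ordinary valuation $\V$ of the copy, starting from the default assignment. We
use the clauses from the proof of Theorem~\ref{thm:power}, relativized to the
copy and stated as equivalences, with evaluation restricted again to
evaluation-free wffs. Uniqueness follows by induction on stacks for
$\mathrm{Look}$ and on complexity for the other two.
\end{enumerate}

The required sentence says that there are infinite sets $Y\subseteq Y'$ of
individuals with no injection $Y'\to Y$, a distinguished member of $Y$, and
relations satisfying these conditions for $Y$ and for $Y'$, such that the two
valuations agree on all formulas at the empty stack. Sets of individuals and
functions between them are elements of $\U(\M_\xi)$, so the conditions on
cardinality are first-order. The sentence is therefore $\Sigma^1_1$.
\end{proof}

\section{Conclusion}\label{sec:conc}

\subsection{Summary of Results}

With finitely many nonlogical constants, {\Q} expresses validity in a proper
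model for all of its own formulas by one predicate with one evaluation. Over
standard models its formulas have exactly the power of $\Pi^1_1$ sentences
about the union of the types, which is also the power of unrestricted
evaluation under a least fixed point semantics. For r.e.\ sets of supporting
types, bounded height is the exact condition under which universal closures
always exist.

\subsection{Significance of Results}

The two restrictions discussed in the introduction have different costs.
Restricting evaluation to evaluation-free wffs loses no definable class of
standard models, provided that open formulas are allowed. Restricting
hypotheses to sentences does lose classes, by Theorem~\ref{thm:two}. The
familiar practice of treating an open axiom as shorthand for its universal
closure therefore cannot be carried over to {\Q} by any choice of closure
operation. It can be carried over when the variables that evaluation reaches
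have bounded height, even if there are infinitely many of them.

\subsection{Related Work}

\subsubsection*{Quotation and Evaluation}

The logic, and the observation that one formula can depend on infinitely many
variables, are due to Farmer~\cite{Farmer14}. His example is supported by
$\{o\}$, so it falls on the positive side of Theorem~\ref{thm:closure}. In
$\mathrm{CTT}_{\mathrm{qe}}$~\cite{Farmer18} and HOL Light QE~\cite{CFL18},
expressions that contain evaluations cannot be quoted. The semantics of
$\mathrm{CTT}_{\mathrm{qe}}$ fixes the domain of syntactic values and the
operations on it, as our proper models do. We know of no earlier
characterization of the classes of models definable in these logics, or of the
formulas that can be closed. Andrews~\cite{Andrews65} obtains quantification
across all finite types by adding type variables and transfinite types to the
syntax. Theorem~\ref{thm:power} shows that free variables and evaluation
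provide a form of it with no such additions.

\subsubsection*{Theories of Truth}

Our diagonal arguments follow Tarski~\cite{Tarski35}. It is well known that a
language without contradictory negation can have a truth predicate for itself.
Hintikka~\cite{Hintikka96} stresses this for independence-friendly logic, which
has the strength of existential second-order logic. In {\Q} negation is
classical at each assignment, and what is missing is universal closure. The
technique of representing an r.e.\ set of formulas by a single formula with the
help of a satisfaction predicate goes back to Kleene~\cite{Kleene52} and to
Craig and Vaught~\cite{CV58}. Our semantics for unrestricted evaluation is a
version of Kripke's least fixed point~\cite{Kripke75}.

\subsubsection*{Inductive Definability}

The closest relative of Theorem~\ref{thm:power} is the theorem of Chang and
Moschovakis~\cite{CM70} that the $\Pi^1_1$ relations on $V_\kappa$ are the
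inductive ones when $\kappa$ is a limit ordinal of cofinality $\omega$. The
equivalence of conditions 3 and 4 is an analogue of their theorem, and cutting
functions into countably many small pieces is the idea behind it. The new part
is the equivalence with conditions 1 and 2, in which evaluation never calls
itself. Lemma~\ref{lem:compare} adapts the stage comparison
method~\cite{Moschovakis74}. The counting step in Theorem~\ref{thm:two} is
familiar from the study of higher-order equivalence; see Ajtai~\cite{Ajtai79}.

\subsection{Future Work}

We leave two questions open.
\begin{enumerate}
\item Theorem~\ref{thm:val} holds in all proper models, but our proof of
Theorem~\ref{thm:power} uses full function domains. Is there a semantics for
unrestricted evaluation over proper models under which conditions 1 and 3
remain equivalent?
\item Is there a natural proof system, sound for proper models, in which $A$
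and $\mn{val}\,\qt{A}$ are derivable from each other without taking these
inferences as primitive?
\end{enumerate}

\end{document}
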